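# On an elementary proof of a primal regularity estimate for single-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka, Fabian and Ioffe estimated the rate of surjection of a continuous mapping between Banach spaces that has a closed convex domain and is locally approximated by a relatively norm compact convex set of linear operators, uniformly open relative to that domain. We give a short proof of their theorem, with the same assumptions and the same constant. It uses a finite net, the minimax theorem for matrix games, Blackwell's approachability argument and a geometric series. No fixed point theorem, variational principle, smooth renorming or separable reduction is involved. Combined with Ekeland's principle, the main lemma also yields their estimate for homogeneous approximations with relatively compact values, without the assumption that the range space is smooth.

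**Mathematics Subject Classification.** 49J53, 49J52, 47J07, 91A05.

**Keywords.** Linear openness, metric regularity, strict prederivative, Graves theorem, minimax theorem, approachability.

## 1. Introduction

By the theorem of Graves [9], a mapping is open at a linear rate if its increments are close enough to those of a surjective bounded linear operator. For a nonsmooth mapping one operator is seldom enough. One works instead with a convex set $\mathcal T$ of operators and lets the approximating operator depend on the increment. This creates a circularity. To solve the linearized equation $Th=v$ we must know $T$, but the operator that describes $F(x+h)-F(x)$ is known only after $h$ has been chosen.

Theorem 3.9 of Cibulka, Fabian and Ioffe [5] overcomes this difficulty in arbitrary Banach spaces, for relatively compact convex $\mathcal T$ and mappings with closed convex domains. Of the three principal estimates in [5], it is the one that takes substantial work, the other two being short deductions from regularity criteria. It is proved there twice: once by separable reduction and smooth renorming, and once by a partition of unity and the Kakutani–Glicksberg fixed point theorem.

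The purpose of this note is to prove it by elementary means. We replace the step $h$ by many short steps. We cannot control which operator governs a short step. We can, however, choose the step so that its error, whichever operator occurs, has a nonpositive inner product with the sum of the earlier errors. The sum of $N$ errors is then $O(\sqrt N)$, and their mean tends to zero. This is Blackwell's argument from the theory of repeated games [2]. An inner product is available because compactness confines the errors to be cancelled to a finite-dimensional space.

Section 2 recalls the rate of surjection and two classical facts. The proof is in Subsection 3.1. Subsection 3.2, which is not needed for that proof, applies the main lemma to homogeneous approximations. Bibliographic comments follow the proofs, and Section 4 compares the argument with the earlier ones.

### Notation and terminology

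All spaces are real. We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere of $X$, $B(x,r)$ for a closed ball, and $d(y,A)$ for the distance from $y$ to $A$. The space $\mathcal L(X,Y)$ of bounded linear operators carries the operator norm. A *$\delta$-net* of $A$ is a subset of $A$ that meets $B(a,\delta)$ for every $a\in A$. We put $\operatorname{cone}A=[0,\infty)A$.

A mapping $F:X\to Y$ may be defined only on a subset $\operatorname{dom}F$ of $X$, and $F(A)$ means $F(A\cap\operatorname{dom}F)$. A set-valued mapping $\mathcal H:X\rightrightarrows Y$ is *positively homogeneous* if $\mathcal H(\lambda h)=\lambda\mathcal H(h)$ for all $h$ and all $\lambda>0$.

## 2. Regularity

The *rate of surjection* $\operatorname{sur}F(\bar x)$ of $F:X\to Y$ near $\bar x\in\operatorname{dom}F$ is the supremum of those $c>0$ for which there is an $\varepsilon>0$ such that

$$B(F(x),ct)\cap B(F(\bar x),\varepsilon)\subset F(B(x,t))$$

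whenever $0<t<\varepsilon$ and $(x,F(x))$ is within $\varepsilon$ of $(\bar x,F(\bar x))$. It is zero if there is no such $c$. To prove that $\operatorname{sur}F(\bar x)\ge\rho$, it is therefore enough to find, for every $c\in(0,\rho)$, an $\eta>0$ such that

$$B(F(x_0),ct)\subset F(B(x_0,t))\quad\text{if } x_0\in\operatorname{dom}F,\ t>0,\ \|x_0-\bar x\|+t<\eta. \tag{2.1}$$

We need the minimax theorem for matrix games. Its usual proof is recalled to show that only separation in $\mathbb R^m$ is involved.

**Theorem 2.1 (von Neumann [12]).** *Let $P$ and $Q$ be convex hulls of nonempty finite subsets of two vector spaces, and let $g$ be a bilinear form on the product of the spaces. Then there are $\bar p\in P$ and $\bar q\in Q$ such that $g(\bar p,q)\le g(p,\bar q)$ for all $p\in P$ and $q\in Q$.*

*Proof.* Let $P=\operatorname{conv}\{p_1,\dots,p_m\}$, and let $a=\max_{q\in Q}\min_j g(p_j,q)$ be attained at $\bar q$. The convex set $\{(g(p_j,q))_{j=1}^m:q\in Q\}$ misses $(a,\infty)^m$. Separating the two sets, we get weights $\lambda_j\ge0$ with sum 1 such that $\sum\lambda_jg(p_j,q)\le a$ on $Q$. For $\bar p=\sum\lambda_jp_j$ we have $g(\bar p,q)\le a\le g(p,\bar q)$. □

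The next fact is used only in Subsection 3.2.

**Theorem 2.2 (Ekeland [7]).** *Let $\varphi\ge0$ be a continuous function on a complete metric space, and let $\varphi(x_0)\le ct$, where $c,t>0$. Then there is an $x\in B(x_0,t)$ such that $\varphi(x')\ge\varphi(x)-c\,d(x',x)$ for all $x'$.*

## 3. Main results

Throughout this section, *$X$ and $Y$ are Banach spaces, $F:X\to Y$ is continuous on its domain $D$, the set $D$ is closed and convex, and $\bar x\in D$.*

### 3.1. Approximation by a compact convex set of operators

The following is [5, Theorem 3.9].

**Theorem 3.1.** *Under the standing assumptions, let $\mathcal T\subset\mathcal L(X,Y)$ be convex and relatively compact, and let $\rho,\beta>0$. Suppose that*

(a) *for all $x,x'\in D$ in some neighborhood of $\bar x$,*

$$\|F(x')-F(x)-T(x'-x)\|\le\beta\|x'-x\|\quad\text{for some }T\in\mathcal T; \tag{3.1}$$

(b) *for some $\varepsilon>0$,*

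$$\varepsilon(\rho+\beta)B_Y\subset T\big(\varepsilon B_X\cap(D-\bar x)\big)\quad\text{for every }T\in\mathcal T.$$

*Then $\operatorname{sur}F(\bar x)\ge\rho$.*

The proof rests on two lemmas. The first constructs the chain of short steps.

**Lemma 3.2.** *Let $C\subset D$ be convex, $x\in C$, $v\in Y$ and $\gamma\ge0$. Let $Z$ be a bounded subset of a finite-dimensional subspace $E$ of $Y$. Suppose that for every linear functional $\ell$ on $E$ there is an $h\in C-x$ with the following property: whenever $\sigma>0$ and $u,u+\sigma h\in C$, some $z\in Z$ satisfies*

$$\ell(z)\le0\quad\text{and}\quad\Big\|\frac{F(u+\sigma h)-F(u)}{\sigma}-v-z\Big\|\le\gamma. \tag{3.2}$$

*Then $d(F(x)+v,F(C))\le\gamma$.*

*Proof.* Take any inner product $(\cdot,\cdot)$ on $E$, with norm $|\cdot|$, and let $M=\sup_{z\in Z}|z|$. Fix $N\in\mathbb N$ and put $x_0=x$, $s_0=0$. For $n=1,\dots,N$, let $h_n$ correspond to the functional $\ell=(s_{n-1},\cdot)$, and put $x_n=x_{n-1}+h_n/N$. This point is in $C$, being a convex combination of $x,x+h_1,\dots,x+h_n$. Let $z_n$ be given by (3.2) for $u=x_{n-1}$ and $\sigma=1/N$, and put $s_n=s_{n-1}+z_n$. Then

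$$|s_n|^2=|s_{n-1}|^2+2(s_{n-1},z_n)+|z_n|^2\le|s_{n-1}|^2+M^2,$$

so $|s_N/N|\le M/\sqrt N$. Averaging the $N$ inequalities $\|N(F(x_n)-F(x_{n-1}))-v-z_n\|\le\gamma$ gives

$$\|F(x_N)-F(x)-v\|\le\gamma+\|s_N/N\|.$$

The two norms on $E$ are equivalent, so the last term tends to zero as $N\to\infty$. □

The second lemma gives the estimate that would be obvious if $\mathcal T$ were a single operator.

**Lemma 3.3.** *Let $\mathcal T\subset\mathcal L(X,Y)$ be convex and relatively compact. Let $C\subset D\cap B(x,r)$ be a convex set containing $x$, and let (3.1) hold for every pair of points of $C$. If $v\in T(C-x)$ for every $T\in\mathcal T$, then*

$$d(F(x)+v,F(C))\le\beta r.$$

*Proof.* Fix $\delta>0$ and a $\delta$-net $\{T_1,\dots,T_m\}$ of $\mathcal T$. Choose $k_j\in C-x$ with $T_jk_j=v$, and put

$$P=\operatorname{conv}\{k_1,\dots,k_m\}\subset C-x\subset rB_X,\qquad Q=\operatorname{conv}\{T_1,\dots,T_m\}\subset\mathcal T.$$

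The set $Z=\{Th-Sk:\ T,S\in Q,\ h,k\in P\}$ is bounded and lies in the span $E$ of the vectors $T_ik_j$.

Let $\ell$ be a linear functional on $E$. Theorem 2.1, applied to $g(k,T)=\ell(Tk)$, gives $h\in P$ and $S\in Q$ such that

$$\ell(T_ih-Sk_j)\le0\quad\text{for all } i,j.$$

As $S\in\mathcal T$, there is a $j$ with $\|S-T_j\|\le\delta$, and then $\|Sk_j-v\|\le\delta r$. If $\sigma>0$ and $u,u+\sigma h\in C$, the operator given by (3.1) for these two points is within $\delta$ of some $T_i$. Hence

$$\Big\|\frac{F(u+\sigma h)-F(u)}{\sigma}-T_ih\Big\|\le(\beta+\delta)r.$$

Thus $z=T_ih-Sk_j$ satisfies (3.2) with $\gamma=(\beta+2\delta)r$. Apply Lemma 3.2 and let $\delta\downarrow0$. □

*Proof of Theorem 3.1.* We may assume that $\bar x=0$. Fix $c\in(0,\rho)$ and $\alpha$ with $\beta+c<\alpha<\beta+\rho$, and put $\tau=\sup_{T\in\mathcal T}\|T\|$. Choose $\eta>0$ so small that (3.1) holds for all pairs in $D\cap\eta B_X$ and

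$$\tau\eta+\alpha(\varepsilon+\eta)\le\varepsilon(\rho+\beta). \tag{3.3}$$

*Claim. If $x\in D$, $r>0$, $\|x\|+r<\eta$ and $\|y-F(x)\|\le\alpha r$, then $\|y-F(x')\|\le(\alpha-c)r$ for some $x'\in D\cap B(x,r)$.*

Put $v=y-F(x)$, $C=D\cap B(x,r)$ and $\lambda=r/(\varepsilon+\eta)\in(0,1)$. Let $T\in\mathcal T$. By (3.3), $\|Tx+v/\lambda\|\le\varepsilon(\rho+\beta)$, so (b) gives $u\in D\cap\varepsilon B_X$ with $Tu=Tx+v/\lambda$. Then $x+\lambda(u-x)\in C$ and $T(\lambda(u-x))=v$. Lemma 3.3 now yields $d(y,F(C))\le\beta r<(\alpha-c)r$, which proves the claim.

To verify (2.1), let $x_0\in D$, $t>0$, $\|x_0\|+t<\eta$ and $\|y-F(x_0)\|\le ct$. Put $q=1-c/\alpha$ and $r_n=(1-q)q^nt$, so that

$$\alpha r_0=ct,\qquad(\alpha-c)r_n=\alpha r_{n+1},\qquad\sum_{n\ge0}r_n=t.$$

By induction, the claim gives points $x_n\in D$ with

$$\|y-F(x_n)\|\le\alpha r_n,\qquad\|x_{n+1}-x_n\|\le r_n.$$

It applies at every stage because $\|x_n\|+r_n\le\|x_0\|+t<\eta$. The sequence $(x_n)$ is Cauchy and $D$ is closed, so it converges to some $x\in D\cap B(x_0,t)$. By continuity, $F(x)=y$. □

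Convex sets of operators appear in Clarke's inverse function theorem [6]. At interior points of the domain, Fabian and Preiss [8] treated reflexive spaces, and Páles [13] treated general Banach spaces under a condition on the measure of noncompactness of $\mathcal T$. Closed convex domains were admitted by Cibulka and Fabian [3], whose result was sharpened in [5] to the statement above.

The individual devices in our proof are known. The recursion in Lemma 3.2 is Blackwell's [2]. In Lemma 3.3 we choose a saddle point $(h,S)$ and then a response $k_j$ to $S$. This is the form of Blackwell's strategy due to Bernstein and Shimkin [1]. Separation was already used in [6] and [5, Proposition 3.7] to find one direction that suits all operators when tested against a single functional. The convex combination in the claim is familiar from the Robinson–Ursescu theorem (see [11, Theorem 7.12]), and the final iteration is that of Graves [9]. What we add is the observation that the increments of $F$ along a polygonal path can be treated as payoffs in a repeated game, which takes the place of both the fixed point argument and the smoothness of the norm.

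### 3.2. Homogeneous approximation with compact values

Lemma 3.2 does not mention linear operators, and it also applies to approximations such as Ioffe's strict prederivatives [10].

**Theorem 3.4.** *Under the standing assumptions, let $\mathcal H:X\rightrightarrows Y$ be positively homogeneous with relatively norm compact values, and let $\rho,\beta,\eta>0$. Suppose that for all $x,x'\in D\cap B(\bar x,\eta)$ and all $y^*\in S_{Y^*}$,*

$$F(x')-F(x)\in\mathcal H(x'-x)+\beta\|x'-x\|B_Y, \tag{3.4}$$

$$\sup_{k\in\operatorname{cone}(D-x)\cap S_X}\ \inf_{w\in\mathcal H(k)}\langle y^*,w\rangle\ge\beta+\rho. \tag{3.5}$$

*Then $\operatorname{sur}F(\bar x)\ge\rho$.*

*Proof.* Fix $c\in(0,\rho)$, and then $\delta>0$ and $\alpha$ with $\beta+c+2\delta<\alpha<\beta+\rho$. Let $x_0$ and $t$ be as in (2.1), and let $y\in B(F(x_0),ct)$. Theorem 2.2 gives $x\in D\cap B(x_0,t)$ such that

$$\|y-F(x')\|\ge\|y-F(x)\|-c\|x'-x\|\quad\text{for all }x'\in D. \tag{3.6}$$

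We must show that $F(x)=y$. Suppose not, and put $e=(y-F(x))/\|y-F(x)\|$.

For each $k\in\operatorname{cone}(D-x)\cap S_X$, choose a finite $\delta$-net $W(k)$ of $\mathcal H(k)$. The sets

$$V(k)=\{y^*\in Y^*:\ \langle y^*,w-\alpha e\rangle<\delta\ \text{ for all }w\in W(k)\}$$

are weak\* open and contain zero. They cover $Y^*$: if $y^*\ne0$, then (3.5), applied to $-y^*/\|y^*\|$, gives a $k$ with

$$\langle y^*,w\rangle\le-\alpha\|y^*\|\le\langle y^*,\alpha e\rangle\quad\text{for all }w\in\mathcal H(k).$$

Since $B_{Y^*}$ is weak\* compact, it is covered by finitely many sets $V(k_1),\dots,V(k_m)$. Choose $r>0$ so small that $B(x,r)\subset B(\bar x,\eta)$, $\alpha r\le\|y-F(x)\|$, and $x+rk_j\in D$ for all $j$. Let $W=\bigcup_jW(k_j)$, let $E$ be the span of $W\cup\{e\}$, and put

$$C=D\cap B(x,r),\qquad v=\alpha re,\qquad Z=r(W-\alpha e-\delta B_E),\qquad\gamma=(\beta+2\delta)r.$$

We check the assumption of Lemma 3.2. It is enough to consider $\ell\in S_{E^*}$. Take $b\in B_E$ with $\ell(b)=1$. A norm-preserving extension of $\ell$ to $Y$ lies in some $V(k_j)$, and we put $h=rk_j$. By (3.4), each difference quotient in (3.2) is within $(\beta+\delta)r$ of $rw$ for some $w\in W(k_j)$. Then $z=r(w-\alpha e-\delta b)$ satisfies (3.2).

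As $\gamma<(\alpha-c)r$, the lemma gives $x'\in C$ with $\|F(x)+v-F(x')\|<(\alpha-c)r$. Consequently

$$\|y-F(x')\|<\|y-F(x)-v\|+(\alpha-c)r=\|y-F(x)\|-cr.$$

Since $\|x'-x\|\le r$, this contradicts (3.6). □

This is [5, Theorem 3.4(a)] without the assumption that the norm of $Y$ is Gâteaux smooth. In [5, Section 4] that restriction is attributed to the lack of a separable reduction for (3.5), and the proof above needs none. Further generalizations of the results of [5], including set-valued ones, are given in [4]. We include Theorem 3.4 to illustrate the method and make no claim of priority for its statement.

## 4. Concluding remarks and comparison of the proofs

The first proof of Theorem 3.1 in [5] looks for one direction that decreases the residual for all operators at once. It finds it by weak\* separation, using the derivative of a smooth norm. To obtain such a norm it needs a renorming lemma and a separable reduction, and the reduction in turn uses a density theorem. For a nonsmooth norm the required direction may fail to exist even in the plane.

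**Example 4.1.** Let $X=Y=\mathbb R^2$ with the maximum norm, let $J$ be the rotation through a right angle, and let $\mathcal T=\{I+\lambda J:|\lambda|\le1\}$. This is a compact convex set of invertible operators. For $y=(1,1)$, the inequality $\|y-Th\|<\|y\|$ forces both coordinates of $Th$ to be positive. The vectors $(I+J)h$ and $(I-J)h$ are orthogonal, so no $h$ satisfies this inequality for all $T\in\mathcal T$.

The second proof in [5] instead looks for a step and an operator that fit each other. It builds a continuous approximate solution of $Th=v$, as a function of $T$, by a partition of unity. It then applies the Kakutani–Glicksberg theorem, and so depends on Brouwer's theorem. Both proofs also rely on a general regularity criterion, which is a consequence of Ekeland's principle. The earlier proofs in [13] and [3] use Michael's selection theorem and Schauder's fixed point theorem.

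The proof in Subsection 3.1 needs neither a common direction of decrease nor a matching pair. An individual short step may increase the residual, since only the mean of the errors matters. Each hypothesis has a plain role. Compactness supplies the finite net, convexity of $\mathcal T$ keeps the saddle point operator $S$ in $\mathcal T$, and convexity of $D$ keeps the path in the domain. Completeness of $X$, closedness of $D$ and continuity of $F$ are used only in the final passage to the limit. Completeness of $Y$ is not used.
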